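# Rewarding a Minimax Optimizer: Exponential Precision Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers are commonly trained with an *objective-based reward*, a weighted sum of objective values along the trajectory. Twin-L2O (Shen et al., 2021) carried this convention from minimization to minimax problems. This paper asks how accurately such a reward must be optimized before it certifies a saddle point, and answers the question for the best possible reward.

On smooth convex-concave games, excess loss $\delta$ certifies gradient norm $\Theta(1/\log(1/\delta))$, against $O(\sqrt\delta)$ in minimization. Accuracy $\varepsilon$ therefore requires precision $e^{-\Theta(1/\varepsilon)}$, already in dimension polynomial in $1/\varepsilon$. On strongly convex-concave games with condition number $\kappa$, the best dimension-free distance guarantee has exact order $\delta^{\arcsin(1/\kappa)/\pi}$. We also give an explicit, strongly convex reward whose exponent is optimal up to an absolute constant factor.

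## 1 Introduction

Adversarial training, robust learning and generative modeling all lead to games $\min_x\max_y f(x,y)$. We write $u=(x,y)\in\mathbb R^n\times\mathbb R^n$ and $F=(\nabla_xf,-\nabla_yf)$. For convex-concave $f$, the saddle points are the zeros of $F$.

*Learning to optimize* (**L2O**) trains a solver by minimizing a loss on its trajectory. For minimization, the objective itself is a good loss: if $f$ is 1-smooth and $f(x_T)\le\min f+\delta$, then $\|\nabla f(x_T)\|\le\sqrt{2\delta}$. For games there is no obvious counterpart. Shen et al. (2021) train Twin-L2O by minimizing

$$\sum_{t=1}^T\big\{[f(x_t,y_{t-1})-f(x_t,y_t)]+[f(x_t,y_{t-1})-f(x_{t-1},y_{t-1})]\big\}.\tag{1}$$

They find that this objective-based reward trains better than squared gradient norms, and they leave the best design open. Such rewards have a further attraction. They are affine in $f$, so a single sampled objective gives an unbiased estimate of the loss.

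Suppose that the weights, the penalties and the horizon may all be chosen freely. *How close to optimal must an objective-based reward be before the trajectory has to end near a saddle point?*

Oracle lower bounds do not settle this, because the horizon is unlimited. Nor is it enough to observe that $F$ is not a gradient field, because a trajectory supplies arbitrarily many auxiliary variables.

**Contribution:** We determine the optimal guarantee up to constant factors in two settings.

- For convex-concave games, the required precision is exponential in $1/\varepsilon$, even in polynomial dimension (Theorem 3.1).
- For strongly convex-concave games, the optimal Hölder exponent is $\arcsin(1/\kappa)/\pi$ (Theorem 3.2).

We also show that the plain discounted objective, with a suitable quadratic penalty, is a valid minimax reward (Theorem 3.3).

## 2 Related Work

### 2.1 Minimax Optimization and L2O

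The cumulative objective is the training loss of Andrychowicz et al. (2016), and (1) is its minimax extension. D'Orazio et al. (2024) solve variational inequalities through surrogate losses that are rebuilt at each outer step. Our question concerns one fixed loss.

Among analytical solvers, anchored extragradient reaches gradient norm $\varepsilon$ in $O(1/\varepsilon)$ steps (Yoon & Ryu, 2021). Our constructions borrow the view of optimism as an approximate proximal step (Mokhtari et al., 2019), recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024), and exponentially weighted trajectory functionals (Mielke & Ortiz, 2008).

### 2.2 Surrogate Losses and Quasi-Orthogonality

Losses affine in the instance are the subject of property elicitation. Their correspondence with concave functions goes back to Savage (1971). Frongillo & Kash (2021) study how many numbers must be reported. Frongillo & Waggoner (2021) prove linear transfer from excess loss to error for polyhedral surrogates, and a square-root barrier for sufficiently non-polyhedral ones. We know of no earlier optimal transfer rate for saddle points.

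Our passage between martingales and concave functions follows the renorming method of Pisier (1975). The martingale estimate it needs is a quasi-orthogonality inequality for nested Galerkin solutions. Sublinear bounds of this type are due to Feischl (2022) and Gantumur (2026) for linear problems, and to Feischl & Niederkofler (2026) for nonlinear ones. Gantumur also gives examples with power growth. Appendix A4 proves the form we need, with an explicit exponent.

## 3 Method

### 3.1 Main Framework: Objective-Based Rewards

For $0\le\mu<1$, let $\mathcal F_n(\mu)$ consist of the differentiable games with $f(0)=0$ that have a saddle point $u^*$ of norm at most 1 and satisfy

$$\|F(u)-F(v)\|\le\|u-v\|,\qquad\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2.\tag{2}$$

Thus $\mu=0$ is the convex-concave case, and otherwise $\kappa=1/\mu$.

An *objective-based reward* consists of a horizon $T$, a set of admissible trajectories $r=(u_1,\dots,u_T)$ starting from $u_0=0$, and a function

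$$\mathcal L(r,f)=c(r)+\sum_{s,t}w_{st}(r)f(x_s,y_t).\tag{3}$$

The coefficients may depend on $r$ in any way. As with (1), the reward is minimized. Put $V(f)=\inf_r\mathcal L(r,f)$, and call $r$ **$\delta$-optimal** for $f$ if $\mathcal L(r,f)\le V(f)+\delta$.

Since a reward can be rescaled, $\delta$ needs a unit. We call a reward **normalized** on a class if $V$ takes its values there in an interval of length 1. Every loss with values in $[0,1]$ qualifies. Throughout, $0<\delta\le1/2$.

### 3.2 The Precision That Every Reward Needs

**Theorem 3.1.** *Let $J=\lceil\log_2(3/\delta)\rceil$. There is an absolute constant $C$ such that the following hold.*

*(a) Let $n\ge CJ^9$ and $0\le\mu\le1/(44J)$. For every reward normalized on $\mathcal F_n(\mu)$, some game in this class has a unique saddle point and a $\delta$-optimal trajectory with*

$$\|u_T-u^*\|\ge\frac1{12},\qquad\|\nabla f(u_T)\|\ge\frac1{528J}.$$

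*(b) For every $n$, there is an explicit reward with $T\le CJ$, normalized on $\mathcal F_n(0)$, whose $\delta$-optimal trajectories satisfy $\|\nabla f(u_T)\|\le C/J$ on that class.*

The required number of *bits* of precision thus has the same order as the number of *steps* taken by anchored extragradient. With the condition number fixed, the rate becomes a power of $\delta$.

**Theorem 3.2.** *Let $0<\mu<1$ and $\alpha=\arcsin(\mu)/\pi$.*

*(a) Let $n\ge32/\delta^2$. For every reward normalized on $\mathcal F_n(\mu)$, some quadratic game in this class has a $\delta$-optimal trajectory with $\|u_T-u^*\|\ge\delta^\alpha/23$.*

*(b) For every $n$, there is a reward normalized on $\mathcal F_n(\mu)$ whose $\delta$-optimal trajectories satisfy $\|u_T-u^*\|\le C_\mu\delta^\alpha$ on that class. Here $C_\mu$ depends only on $\mu$.*

**Rationale of the lower bounds** The function $V$ is concave and bounded, so it must be nearly affine somewhere along a long martingale of games. At that place, one trajectory is nearly optimal for two different games. We construct martingales of length exponential in $\kappa$ whose saddle points jump by a constant at every step. Only affinity in $f$ is used. The lower bounds therefore also cover losses with linear terms in gradients, Hessians or integrals of $f$.

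### 3.3 An Explicit Reward

Define symmetric $T\times T$ matrices by

$$P_{st}=10^{-|s-t|},\qquad Q_{st}=\begin{cases}1,&s=t,\\-3/10,&|s-t|=1,\\-10^{-|s-t|},&|s-t|\ge2.\end{cases}$$

By Gershgorin's theorem, their eigenvalues lie in $(1/3,5/3)$. Set

$$\mathcal L_T=\sum_{t=1}^T100^{-t}f(x_t,y_t)+\frac{25}2\sum_{s,t=1}^T10^{-s-t}\Big[(P^{-1})_{st}\langle x_s,x_t\rangle+(Q^{-1})_{st}\langle y_s,y_t\rangle\Big].\tag{4}$$

**Theorem 3.3.** *On $\mathcal F_n(\mu)$, the reward (4) is normalized and strongly convex in the trajectory. Every $\delta$-optimal trajectory satisfies*

$$\|u_T-u^*\|\le2(1+\mu/25)^{-T/2}+10^T\sqrt\delta.\tag{5}$$

*For $T=\lceil\frac14\log_{10}(1/\delta)\rceil$, this is at most $12\,\delta^{\mu/500}$.*

**Analysis of the reward design** In (4), both players are charged $+f$. The negative entries of $Q$ turn each immediate downhill move of $y$ into a lasting uphill move. The minimizing trajectory then behaves like an optimistic gradient method. The reward does not depend on $\mu$.

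All proofs are in **Appendices A1–A6**.

## 4 Testbed Problems

**Rotated Saddle.** Shen et al. test on $f=ax^2-by^2+2xy$ with $a,b\sim U[0.9,1]$. Moving from the origin to $(x,y)$ and staying there gives (1) the value $ax^2+by^2-2xy$, which is almost surely unbounded below. Restricting to bounded trajectories allows (1) to be normalized. Our lower bounds then apply to it and to all its reweightings.

**Quadratic games.** Here a trajectory can encode a guess $\hat f\in\mathcal F_n(0)$ and end at a saddle point of $\hat f$ in the unit ball. Let $c$ and $\hat c$ be the coefficient vectors of $f$ and $\hat f$. The loss $\|\hat c\|^2-2\langle\hat c,c\rangle$, divided by a multiple of $n$, is normalized and certifies gradient norm $O(\sqrt{n\delta})$. The non-quadratic games in Theorem 3.1(a) are therefore essential.

**Conditioning.** By Theorem 3.2, each digit of solution accuracy asymptotically costs $1/\alpha$ digits of loss accuracy.

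| Condition number | 2 | 10 | 100 |
|---|---|---|---|
| Minimization, loss $f(x_T)$ | 2 | 2 | 2 |
| Minimax, best objective-based reward | 6 | 31.4 | 314 |

## 5 Conclusion

Objective-based rewards can characterize saddle points, and can even be strongly convex. In the worst case, however, they certify a solution only at exponential precision, whatever their design. Polynomial guarantees require a narrower class of games or a loss that is nonlinear in $f$, such as $\|\nabla f\|^2$.

**Limitation:** The theorems concern what the value of a loss certifies. They do not rule out success on a particular task distribution, or with stop-gradient training that does not minimize a fixed loss. The reward in Theorem 3.2(b) is nonconstructive and may have a very long horizon. We have not optimized the dimension $J^9$.

## A1 Two Games with a Common Near-Optimal Trajectory

Let a game $f$ depend on independent uniform signs $\sigma_1,\dots,\sigma_N$, and put $f_k=\mathbb E[f\mid\sigma_1,\dots,\sigma_k]$. These games form a binary tree in which each parent is the average of its two children.

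**Lemma A1.** *Suppose that $N\ge3/\delta$ and that a reward is normalized on a class containing every node. Then some two siblings have a common $\delta$-optimal trajectory.*

*Proof.* We have $\sum_{k=1}^N\mathbb E[V(f_{k-1})-V(f_k)]\le1$. Hence some parent $g$ with children $g_\pm$ satisfies

$$V(g)-\tfrac12\big(V(g_+)+V(g_-)\big)\le1/N.$$

Take a $1/(2N)$-optimal trajectory for $g$. By affinity, its excess losses for $g_+$ and $g_-$ sum to at most $3/N$. Both are nonnegative. □

This trajectory misses one of the two saddle points by at least half the distance between them.

## A2 Proof of Theorem 3.1(a)

*Proof.* We choose prospective saddle points and gradients (Step 1) and compress them to low dimension (Step 2). We then fit a smooth convex-concave game to them (Step 3) and show that siblings have distant saddle points (Step 4). Put

$$N=2^J,\qquad\nu=\frac1{4J},\qquad\theta=1-2\nu,\qquad\tau=\frac{\nu^2}{144(J+5)},$$

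and note that $\theta^J\ge1/2$.

**Step 1.** We use a weighted form of the binary-tree factorization of a triangular matrix (cf. Dwork et al., 2010). Take a complete binary tree of depth $J$, with leaves $1,\dots,N$ from left to right. Give each non-root node $v$ of depth $d$ a vector $a_v$ and the weight $\lambda_v=(2\nu\theta^{d-1})^{1/2}$. Give each leaf $k$ a further vector $a'_k$. For now, all these vectors are orthonormal.

Let $v$ range over the non-root nodes on the path to $k$, and let $v^+$ denote the right sibling of a left child. Define

$$z_k=\sum_v\lambda_va_v+\theta^{J/2}a'_k,\qquad g_k=-\sum_{v\text{ left child}}\lambda_va_{v^+},\qquad s_k=g_k-\nu z_k.$$

Then $\|z_k\|=1$ and $\langle g_k,z_k\rangle=0$. If $j<k$ have their last common ancestor at depth $d$, then

$$\langle z_j,z_k\rangle=1-\theta^d,\qquad\langle g_j,z_k\rangle=-2\nu\theta^d,\qquad\langle g_k,z_j\rangle=0.$$

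Let $Z,G,S$ be the matrices with columns $z_k,g_k,s_k$. These identities give $Z^\top S+S^\top Z=-2\nu\mathbf1\mathbf1^\top$. Thus $K:=Z^\top S+\nu\mathbf1\mathbf1^\top$ is skew-symmetric, and

$$S^\top Z+K=-\nu\mathbf1\mathbf1^\top.\tag{6}$$

For any $c\in\mathbb R^N$, the coefficient of $a_{v^+}$ in $Gc$ is minus that of $a_v$ in $Zc$. Hence $\|Gc\|\le\|Zc\|$ and $\|Sc\|\le(1+\nu)\|Zc\|$.

**Step 2.** Keep $K$ fixed. Replace the fewer than $3N$ orthonormal vectors by unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $\epsilon=\tau/(8(J+1))$ in absolute value. Random sign vectors, Hoeffding's inequality and a union bound provide these in dimension $O(J/\epsilon^2)=O(J^9)$.

Multiply each vector by $\sigma_k$, where $k$ is the first index for which it occurs in $z_k$. From now on, $Z,G,S$ refer to these signed vectors. Then $z_k$ depends only on $\sigma_1,\dots,\sigma_k$, while

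$$\mathbb E[g_k\mid\sigma_1,\dots,\sigma_k]=0.\tag{7}$$

The coefficient lists of $z_k$ and $s_k$ have $\ell_1$ norm at most $2\sqrt{J+1}$. For every choice of signs, all their inner products therefore change by at most $\tau/2$. So (6) holds entrywise up to $\tau/2$, and

$$\|Sc\|\le2|c|,\qquad\text{where }|c|^2:=\|Zc\|^2+\tau\|c\|_1^2.\tag{8}$$

**Step 3.** Let $\xi,\eta$ range over the probability simplex in $\mathbb R^N$, and let $H(\xi)=\sum_k\xi_k\log\xi_k\in[-J,0]$. Define

$$\Phi=\langle x,S\eta\rangle-\langle y,S\xi\rangle-\xi^\top K\eta+\tfrac12\|x-Z\xi\|^2-\tfrac12\|y-Z\eta\|^2+\tau H(\xi)-\tau H(\eta),$$

$$f(x,y)=\tfrac\nu2(\|x\|^2-\|y\|^2)+\min_\xi\max_\eta\Phi.$$

The function $\Phi$ is jointly convex in $(x,\xi)$ and jointly concave in $(y,\eta)$. By the minimax theorem, its saddle value is convex in $x$ and concave in $y$. Exchanging $(x,\xi)$ with $(y,\eta)$ negates $\Phi$, so $f(0)=0$.

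The inner saddle point $(\xi,\eta)$ is unique. Subtract its optimality conditions at two points that differ by $\Delta u$. The terms in $K$ cancel, and $H$ is 1-strongly convex in $\ell_1$ by Pinsker's inequality. With $D^2=|\Delta\xi|^2+|\Delta\eta|^2$, (8) gives

$$D^2\le\langle\Delta x,Z\Delta\xi+S\Delta\eta\rangle+\langle\Delta y,Z\Delta\eta+S\Delta\xi\rangle\le3D\|\Delta u\|.$$

In particular, the inner saddle point is continuous in $u$. The envelope theorem yields

$$F(u)=(1+\nu)u+(S\eta-Z\xi,\;S\xi-Z\eta).\tag{9}$$

Thus $F$ is $\nu$-strongly monotone, and $\|\Delta F\|\le(1+\nu)\|\Delta u\|+3D\le11\|\Delta u\|$.

The last term of (9) has norm at most $\sqrt2(\max_k\|s_k\|+\max_k\|z_k\|)\le4$. These bounds survive averaging over signs, so every node $f_k$ has its saddle point in the ball of radius 4.

**Step 4.** At $u=(z_k,z_k)$, antisymmetry and uniqueness give $\xi=\eta$. Put $c=\xi-e_k$, so that $\mathbf1^\top c=0$ and $\|c\|_1\le2$. Test the optimality condition for $\xi$ against $e_k$. Using $c^\top Kc=0$ and the approximate form of (6), we get

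$$\|Zc\|^2\le\langle(S^\top Z+K)e_k,c\rangle+\tau J\le\tau(J+1).$$

Hence $|c|^2\le\tau(J+5)$, that is, $|c|\le\nu/12$.

By (9), both components of $F(z_k,z_k)$ equal $g_k+(S-Z)c$, which is within $\nu/4$ of $g_k$. By (7) and strong monotonicity, the saddle point of $f_k$ is within $\sqrt2/4$ of $(z_k,z_k)$.

The part of $z_k$ that carries $\sigma_k$ includes $\theta^{J/2}a'_k$, so its squared norm is at least $\theta^J-\tau/2\ge1/4$. Flipping $\sigma_k$ therefore moves $(z_k,z_k)$ by at least $\sqrt2$. Consequently, sibling saddle points are at least $1/\sqrt2$ apart.

Replace each node by $f_k(4u)/176$, which belongs to $\mathcal F_n(1/(44J))\subseteq\mathcal F_n(\mu)$. Lemma A1 gives a $\delta$-optimal trajectory with error at least $1/(8\sqrt2)>1/12$. Strong monotonicity gives the gradient bound. □

## A3 Proof of Theorem 3.2(a)

*Proof.* We solve a family of Cauchy systems (Step 1) and reveal them block by block (Step 2).

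**Step 1.** Put $a=\frac12-\alpha$ and

$$M_{jk}=\frac{\sin\pi a}{\pi(k-j+a)}=\frac1{2\pi}\int_{-\pi}^\pi e^{ia\omega}e^{i(k-j)(\omega+\pi)}\,d\omega.$$

By Parseval's identity, every finite section has norm at most 1 and symmetric part at least $\cos(\pi a)I=\mu I$.

Expanding in partial fractions gives

$$\prod_{j=1}^m\frac{z-j+a}{z-j}=1+a\sum_{k=1}^m\frac{h^{(m)}_k}{z-k},\qquad h_k^{(m)}=\prod_{l=1}^{k-1}\Big(1+\frac al\Big)\prod_{l=1}^{m-k}\Big(1-\frac al\Big).$$

Setting $z=j-a$ shows that the $m\times m$ section maps $h^{(m)}$ to $\frac{\sin\pi a}{\pi a}\mathbf1$. Now use $(1\pm1/l)^a\le1\pm a/l\le e^{\pm a/l}$, treating the factor $1-a\ge1/2$ separately. This yields

$$\tfrac12\Big(\frac k{m+1-k}\Big)^a\le h_k^{(m)}\le2\Big(\frac k{m+1-k}\Big)^a.\tag{10}$$

**Step 2.** For a vector $b$ and a matrix $A$ with symmetric part $A_s$ and skew part $A_a$, consider the game

$$\tfrac12x^\top A_sx+x^\top A_ay-\tfrac12y^\top A_sy-b^\top(x-y).$$

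In the coordinates $(x\pm y)/\sqrt2$, the linear part of its field is $A\oplus A^\top$. Its saddle point is $x=y=A^{-1}b$.

Let $N=\lceil3/\delta\rceil\le4/\delta$, and take $M$ of size $2N^2\le n$. Let $D$ be diagonal, equal to 1 on the first $N^2$ coordinates and to $\sigma_k$ on the $k$-th subsequent block of length $N$. Use $A=DMD$ and $b=\gamma D\mathbf1$ for a scalar $\gamma>0$. On any remaining coordinates, pad $A$ with the identity and $b$ with zeros.

Averaging over $\sigma_{k+1},\dots,\sigma_N$ decouples the later blocks and removes their linear terms. At the saddle point of $f_k$, both $x$ and $y$ therefore equal a fixed multiple of $D(h^{(m)},0)$, where $m=N^2+kN$.

Write $\Sigma_m=\sum_{i\le m}i^{-2a}$. Grouping terms in blocks of length $N$ gives

$$\Sigma_{2N^2}\le2\Sigma_{N^2}\le2(1+N^{2\alpha})\Sigma_N\le4N^{2\alpha}\Sigma_N.$$

By (10), $\|h^{(m)}\|^2\le32N^{4a+2\alpha}\Sigma_N$. For $k\ge1$, the last $N$ entries of $h^{(m)}$ have squared norm at least $\frac14N^{4a}\Sigma_N$.

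We may thus choose $\gamma$ so that all nodes lie in $\mathcal F_n(\mu)$ and sibling saddle points are at least $2N^{-\alpha}/\sqrt{128}$ apart. Lemma A1 and $N^{-\alpha}\ge\delta^\alpha/2$ finish the proof. □

## A4 Proof of Theorem 3.2(b)

*Proof.* We bound the movement of the saddle point along martingales (Step 1), turn the bound into a concave function (Step 2), and use its tangents as the reward (Step 3).

Let $\bar{\mathcal F}\supseteq\mathcal F_n(\mu)$ be the convex class defined by (2), $f(0)=0$ and $\|F(0)\|\le1$. Its saddle points $u^*(f)$ have norm at most $1/\mu$.

**Step 1.** We claim that every martingale $f_0,\dots,f_N$ in $\bar{\mathcal F}$ on a finite probability space satisfies

$$\sum_{k=1}^N\mathbb E\|u^*(f_k)-u^*(f_{k-1})\|^2\le C'_\mu N^{1-2\alpha}.\tag{11}$$

We test against a fractional derivative, in the spirit of Kaplan (1966).

Work in $L^2$ of the probability space, and let $F_N$ be the field of $f_N$. For $0\le k\le N$, put $v_k=u^*(f_k)-u^*(f_N)$ and $g_k=F_N(u^*(f_k))$. For all other integers $k$, set both to zero, which is their value at $k=N$.

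We have $\|g_k\|\le\|v_k\|\le2/\mu$. Since $g_k$ has conditional mean zero at time $k$,

$$\langle g_k,v_k-v_j\rangle=0\qquad(0\le j\le k\le N).\tag{12}$$

Let $h=g-\mu v$ and $\ell=\sqrt{1-\mu^2}=\cos\pi\alpha$. By (2), for all $j,k\in\mathbb Z$,

$$\langle h_k-h_j,v_k-v_j\rangle\ge0,\qquad\|h_k-h_j\|\le\ell\|v_k-v_j\|.\tag{13}$$

Write $(1-z)^{2\alpha}=\sum_{j\ge1}c_j(1-z^j)$. Here $c_j>0$ and

$$\sum_{j>k}c_j=\prod_{i=1}^k(1-2\alpha/i)\le(k+1)^{-2\alpha}.$$

Define $(Dv)_k=\sum_jc_j(v_k-v_{k-j})$. By (12),

$$\sum_k\langle g_k,(Dv)_k\rangle=\sum_{k=0}^{N-1}\langle g_k,v_k\rangle\sum_{j>k}c_j\le\frac{4N^{1-2\alpha}}{\mu^2(1-2\alpha)}.\tag{14}$$

The Fourier symbol of $D$ is $m(\omega)=(1-e^{i\omega})^{2\alpha}$, and $|\arg m|=\alpha(\pi-|\omega|)$ for $0<|\omega|\le\pi$. Convexity of the tangent gives

$$|\operatorname{Im}m|\le(\mu/\ell)(1-|\omega|/\pi)\operatorname{Re}m.$$

With integrals taken against $d\omega/2\pi$, put

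$$\mathcal E(h,v)=\int\operatorname{Re}m\,\operatorname{Re}\langle\hat h,\hat v\rangle=\tfrac12\sum_{j,k}c_j\langle h_k-h_{k-j},v_k-v_{k-j}\rangle.$$

By (13), $\mathcal E(h,v)\ge0$ and $\mathcal E(h,h)\le\ell^2\mathcal E(v,v)$. Therefore

$$\begin{aligned}\sum_k\langle g_k,(Dv)_k\rangle&\ge\mu\mathcal E(v,v)-\int|\operatorname{Im}m|\,\|\hat h\|\|\hat v\|\\&\ge\mu\mathcal E(v,v)-\frac\mu{2\ell^2}\mathcal E(h,h)-\frac\mu2\int\Big(1-\frac{|\omega|}\pi\Big)^2\operatorname{Re}m\,\|\hat v\|^2\\&\ge\frac\mu{2\pi}\int|\omega|\operatorname{Re}m\,\|\hat v\|^2\;\ge\;\frac{\mu\ell}{4\pi}\sum_k\|v_k-v_{k-1}\|^2.\end{aligned}$$

The last step uses $|\omega|\ge|1-e^{i\omega}|$ and $\operatorname{Re}m\ge\ell|1-e^{i\omega}|/2$. Together with (14), this proves (11).

**Step 2.** There is a finite set $\mathcal Z$ such that games in $\bar{\mathcal F}$ agreeing on $\mathcal Z$ have saddle points within $\delta$ of each other. Indeed, $\bar{\mathcal F}$ is compact in $C^1_{\rm loc}$ by Arzelà–Ascoli, and $u^*$ is continuous on it. Counterexamples along increasing finite sets with dense union would produce one game with two saddle points.

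Let $\mathcal K=\{f|_{\mathcal Z}:f\in\bar{\mathcal F}\}$. Functions on $\mathcal K$ will be applied to games by restriction. For $p\in\mathcal K$, let $U_j(p)$ be the supremum of the left side of (11) over $j$-step martingales with $(\mathbb Ef_0)|_{\mathcal Z}=p$. Mixing martingales shows that $U_j$ is concave.

Let $f,g\in\bar{\mathcal F}$ and $d=\|u^*(f)-u^*(g)\|$. Take martingales admissible for $U_j(f)$ and $U_j(g)$, with means $f'$ and $g'$. Start at $(f'+g')/2$, move to $f'$ or $g'$ with equal probability, and then enter the corresponding martingale. The first step contributes at least $\frac14\|u^*(f')-u^*(g')\|^2$. Thus

$$U_{j+2}\Big(\frac{f+g}2\Big)\ge\frac{U_j(f)+U_j(g)}2+\frac{(d-2\delta)_+^2}4.$$

Set $N=\lceil1/\delta\rceil$, $B=C'_\mu(2N)^{1-2\alpha}$ and $U=(NB)^{-1}\sum_{j=0}^{N-1}U_{2j}$. Then $U$ is concave with values in $[0,1]$. Summing the last inequality and using $U_{2N}\le B$ gives

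$$U\Big(\frac{f+g}2\Big)-\frac{U(f)+U(g)}2\ge\frac{(d-2\delta)_+^2}{4B}-\delta.\tag{15}$$

**Step 3.** For each $p$ in the relative interior of $\mathcal K$, choose a game $g\in\bar{\mathcal F}$ with $g|_{\mathcal Z}=p$. Choose also an affine $\Lambda_p\ge U$ with equality at $p$. Admit one trajectory that encodes $p$ in its first points, visits $\mathcal Z$, and ends at $u^*(g)$. Give it the loss $\Lambda_p(f)$, which has the form (3).

The optimal value $V$ is concave and nonnegative on $\mathcal K$, and equals $U$ on the relative interior. Hence $0\le V\le1$ throughout, and the reward is normalized.

Suppose that the trajectory for $p$ is $\delta$-optimal for $f$. Its excess loss is convex in the game and vanishes at $g$. So it is also $\delta$-optimal for $f_t=(1-t)f+tg$, whose restriction lies in the relative interior for $0<t\le1$.

Since $U\le\Lambda_p$, the left side of (15) for the pair $f_t,g$ is at most $\delta/2$. Letting $t\to0$ gives

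$$\|u^*(f)-u^*(g)\|\le2\delta+\sqrt{6B\delta}\le C_\mu\delta^\alpha.\qquad\square$$

## A5 Proof of Theorem 3.3

*Proof.* We reduce to the exact minimizer (Step 1), describe it as a perturbed proximal iteration (Step 2), and apply an energy inequality (Step 3).

**Step 1.** In the variables $10^{-t}u_t$, the first sum in (4) is 1-smooth and the penalty is 15-strongly convex. So $\mathcal L_T$ is 14-strongly convex. At the zero trajectory it vanishes, and its gradient has norm at most $\|F(0)\|$. Hence

$$-\|F(0)\|^2\le V(f)\le0.\tag{16}$$

Since $\|F(0)\|\le1$ on $\mathcal F_n(\mu)$, the reward is normalized. Strong convexity also places the endpoint of any $\delta$-optimal trajectory within $10^T\sqrt\delta$ of the minimizer's endpoint. It remains to study the minimizer.

**Step 2.** Let $\gamma=1/25$, $F_t=F(u_t)$ and $z_t=-\gamma\sum_{s=1}^tF_s$. Stationarity of (4) reads

$$x_t=-\gamma\sum_s10^{t-s}P_{ts}F_s^x,\qquad y_t=\gamma\sum_s10^{t-s}Q_{ts}F_s^y.$$

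Substituting the entries gives $u_t=z_t-\gamma\rho_t$, where

$$\|\rho_t\|\le2\|F_t-F_{t-1}\|+3\sum_{j\ge1}100^{-j}\|F_{t+j}\|.$$

Here and below, $F_t$ and $\rho_t$ are zero for $t\notin\{1,\dots,T\}$.

Put $q=1+\gamma\mu$, $|v|^2=\sum_{t=1}^Tq^{t-1}\|v_t\|^2$ and $(\Delta v)_t=v_t-v_{t-1}$. Then

$$|\rho|\le2|\Delta F|+|F|/25,\qquad|\Delta F|\le|\Delta u|+1,\qquad|\Delta u|\le\gamma|F|+3\gamma|\rho|.$$

The constant 1 accounts for $\|F(0)\|$ at $t=1$. These inequalities give $|\rho|\le3+|F|/6$, and hence

$$4|\rho|^2\le72+\tfrac12|F|^2.\tag{17}$$

**Step 3.** Let $e_t=z_t-u^*$. Then $e_{t-1}=e_t+\gamma F_t$ and $e_t=u_t-u^*+\gamma\rho_t$. By (2) and Young's inequality,

$$\begin{aligned}\|e_{t-1}\|^2&\ge\|e_t\|^2+2\gamma\mu\|u_t-u^*\|^2+2\gamma^2\langle F_t,\rho_t\rangle+\gamma^2\|F_t\|^2\\&\ge q\|e_t\|^2+\gamma^2\big(\tfrac12\|F_t\|^2-3\|\rho_t\|^2\big).\end{aligned}$$

Multiply by $q^{t-1}$, sum over $t$, and apply (17):

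$$q^T\|e_T\|^2+\gamma^2|\rho|^2\le1+72\gamma^2<1.12.$$

Thus $\|u_T-u^*\|^2\le2\|e_T\|^2+2\gamma^2\|\rho_T\|^2\le4q^{-T}$, which proves (5). The final claim follows from $\log q\ge\mu/26$ and $10^T\sqrt\delta\le10\,\delta^{1/4}$. □

## A6 Proof of Theorem 3.1(b)

*Proof.* We apply (4) to a sequence of regularized games (Step 1) and merge the stages into one reward (Step 2).

**Step 1.** Fix $m\ge1$, and put $\mu_i=2^{i-m}$ for $1\le i\le m$. Let $w_0=0$, and let $w_i$ be the endpoint of stage $i$. By adding quadratics to $f$, form the game $f_i$ with field

$$F_i(u)=F(u)+\sum_{j=1}^i\mu_j(u-w_{j-1}).$$

This field is 3-Lipschitz and $\mu_i$-strongly monotone. Let $v_i$ be its zero, and put $F_0=F$ and $v_0=u^*$. Since $v_i$ is a resolvent of $F_{i-1}$ evaluated at $w_{i-1}$, firm nonexpansiveness gives $\|v_i-w_{i-1}\|\le\|v_{i-1}-w_{i-1}\|$.

Let the stage loss $\mathcal L^{(i)}$ be (4), with horizon $T_i$, applied to

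$$\hat f_i(u)=\frac{f_i(w_{i-1}+4^{1-i}u)-f_i(w_{i-1})}{3\cdot16^{1-i}}.$$

Choose $T_i=O(1/\mu_i)$ and $\delta_i=100^{-T_i}/64$ so that (5), with $\mu=\mu_i/3$, is at most $1/4$.

If $\|w_{i-1}-v_{i-1}\|\le4^{1-i}$, then $\hat f_i\in\mathcal F_n(\mu_i/3)$. By induction, as long as each stage is $\delta_i$-optimal,

$$\|w_i-v_i\|\le4^{-i},\qquad\|w_i-w_{i-1}\|\le5\cdot4^{-i},\qquad\|w_i\|<2.\tag{18}$$

If this holds for all stages, then

$$\|F(w_m)\|\le3\cdot4^{-m}+\sum_{j=1}^m2^{j-m}\cdot7\cdot4^{-j}\le10\cdot2^{-m}.\tag{19}$$

**Step 2.** Admit the concatenated trajectories with all $\|w_i\|\le2$. For these, $\|F_i(w_{i-1})\|\le11$, so $\|\nabla\hat f_i(0)\|\le4^i$. By (16), every stage loss is at least $-B$, where $B=16^m$. Staying in place gives stage loss zero.

Set

$$\mathcal L=\sum_{i=1}^m\beta_i\mathcal L^{(i)},\qquad\beta_1=\frac1{2B},\qquad\beta_{i+1}=\frac{\beta_i\delta_i}{4B}.$$

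This reward has the form (3), and $-1\le V\le0$.

Consider a $\beta_{m+1}$-optimal trajectory, and assume inductively that each stage $j<i$ is $\delta_j$-optimal. Replace stage $i$ by its exact minimizer and stay in place afterwards. The new trajectory is admissible by (18). Comparing the two losses gives

$$\beta_i\big(\mathcal L^{(i)}-\min\mathcal L^{(i)}\big)\le\beta_{m+1}+2B\beta_{i+1}\le\beta_i\delta_i.$$

So every stage is $\delta_i$-optimal, and (19) holds.

Finally, the total horizon and $\log_2(1/\beta_{m+1})$ are both at most $C_02^m$ for an absolute constant $C_0$. Take the largest $m\ge1$ with $C_02^m\le\log_2(1/\delta)$. Then $\delta\le\beta_{m+1}$, and (19) gives $\|\nabla f(u_T)\|\le C/J$. If no such $m$ exists, then $J$ is bounded and it suffices to admit only the zero trajectory. □
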